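\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vspan}{span}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\chan}{\mathcal{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{An Elementary Proof of Superactivation of the
  Asymptotic Zero-Error Classical Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Cubitt, Chen and Harrow proved that two quantum channels can together
  transmit a bit without error, although neither can do so alone, however
  many times it is used. Their proof is non-constructive, and combines
  algebraic geometry with a measure argument. We give a short,
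  self-contained proof by an explicit example. It is built from two
  families of $4\times4$ integer matrices, one Toeplitz modulo~$2$ and
  the other Toeplitz modulo~$3$. Each channel has zero capacity because a
  product of non-zero polynomials over a field is non-zero. The channels
  have input dimension~$4$ and three Kraus operators, and a padding step
  recovers the exact parameters of the original theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}
A channel that cannot carry even one bit without risk of error, however
often it is used, appears worthless for perfect communication. In
Shannon's classical zero-error theory~\cite{Shannon}, adding a second such
channel does not help: if any two inputs can be confused by each channel,
the same is true of the pair. Quantum channels need not obey rules of this
kind. Smith and Yard~\cite{SY} found two channels of zero quantum capacity
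whose joint quantum capacity is positive, an effect known as
\emph{superactivation}. Cubitt, Chen and Harrow~\cite{CCH} then
established the same effect for the zero-error classical capacity $C_0$.

We give an elementary proof of their theorem. Their statement is the
second case below, which we deduce from the smaller first case.
\begin{theorem}\label{thm:main}
  Let $(d_A,d_E,d_B)$ be $(4,3,12)$ or $(16,124,1984)$. There are explicit
  channels $\chan_1,\chan_2$ with the following properties:
  \begin{itemize}
  \item Both have input space $\CC^{d_A}$, output space $\CC^{d_B}$, and
    $d_E$ linearly independent Kraus operators.
  \item $C_0(\chan_1)=C_0(\chan_2)=0$.
  \item One use of $\chan_1\otimes\chan_2$ transmits a bit without error,
    so $C_0(\chan_1\otimes\chan_2)\geq1$.
  \end{itemize}
\end{theorem}

The difficulty lies in the second property, which concerns all tensor
powers of the channels. When it is required only for a single use,
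explicit examples are known~\cite{CCH,Duan}, including one of Shirokov and
Shulman~\cite{SS} with the parameters $(4,3,12)$. We know of no earlier
explicit example for the asymptotic capacity.

The proof in Ref.~\cite{CCH}, which builds on unpublished work of Duan,
Chen and Xin, chooses a matrix subspace at random subject to symmetry
constraints. It shows that the subspaces failing at a given tensor power
form a Zariski-closed set, uses a symmetrised unextendible product basis
to conclude that this set has measure zero, and analyses the constrained
Grassmannian to show that the necessary positivity conditions hold with
positive probability. Cubitt and Smith~\cite{CS} extended the method to
send a qubit through the joint channel, a strengthening that we do not
address. The shortest account known to us, by Chen, Cubitt, Harrow and
Smith~\cite{CCHS}, takes the same route, and refers to Ref.~\cite{CCH} for
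Zariski-closedness and for tensor products of unextendible product bases.

We keep one idea from that work: a subspace can inherit good behaviour of
all its tensor powers from a special subspace for which this is easy to
see. Our special subspace is the Toeplitz matrices, whose behaviour under
tensor products is well known~\cite{DMR}. What changes is that the
property is inherited through a \emph{congruence modulo a prime}, which
can be checked by looking at the matrices. Congruences modulo different
primes do not interfere with one another, and this leaves room to make the
two channels cooperate. No Grassmannians, measures or product bases are
needed. Playing two characteristics against each other has a precedent in
classical zero-error theory, in Alon's work on the capacity of a disjoint
union of graphs~\cite{Alon}.

Section~\ref{sec:prelim} proves two standard lemmas.
Section~\ref{sec:toeplitz} gives the congruence criterion.
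Section~\ref{sec:super} presents the example and proves
Theorem~\ref{thm:main}, and Section~\ref{sec:conclusions} comments on the
construction.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum channels}
A \emph{channel} is a map $\chan(\rho)=\sum_aK_a\rho K_a^\dagger$ whose
\emph{Kraus operators} satisfy $\sum_aK_a^\dagger K_a=I$. Let
$\alpha(\chan)$ be the largest number of input states with pairwise
orthogonal outputs. The \emph{zero-error classical capacity} is
\begin{equation}
  C_0(\chan)=\sup_{k\geq1}\frac1k\log_2\alpha(\chan^{\otimes k}).
\end{equation}
Following Refs.~\cite{Duan,DSW}, we associate with $\chan$ the complex
matrix space $S(\chan)=\vspan\{K_a^\dagger K_b\}_{a,b}$. Taking tensor
products of Kraus operators shows that
$S(\chan\otimes\chan')=S(\chan)\otimes S(\chan')$.

\begin{definition}
  A space $S$ of complex square matrices is \emph{unextendible} if for all
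  non-zero complex vectors $x,y$ there is an $M\in S$ with $x^TMy\neq0$.
  It is \emph{strongly unextendible} if $S^{\otimes k}$ is unextendible
  for every $k\geq1$.
\end{definition}
(The terminology follows Ref.~\cite{CCH}. In operator theory, unextendible
spaces are called transitive~\cite{DMR}.) The link with capacity is Duan's
criterion~\cite{Duan}.

\begin{lemma}\label{lem:criterion}
  We have $\alpha(\chan)=1$ iff $S(\chan)$ is unextendible. Hence
  $C_0(\chan)=0$ iff $S(\chan)$ is strongly unextendible.
\end{lemma}
\begin{IEEEproof}
  Replacing an input state by a pure state in its support can only shrink
  the support of the output, so it suffices to consider pure inputs. For
  these,
  \begin{equation}
    \tr\bigl[\chan(xx^\dagger)\,\chan(yy^\dagger)\bigr]
    =\sum_{a,b}\bigl|x^\dagger K_a^\dagger K_b\,y\bigr|^2,
  \end{equation}
  which vanishes iff $x^\dagger My=0$ for all $M\in S(\chan)$. Replacing
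  $x$ by its complex conjugate gives the first claim. The second follows
  by applying the first to each $\chan^{\otimes k}$.
\end{IEEEproof}

\subsection{Reduction modulo a prime}
After a suitable rescaling, any non-zero complex vector can be reduced
modulo a prime. This is a special case of Chevalley's classical theorem on
extending places, and it has a short direct proof.

\begin{lemma}\label{lem:reduce}
  Let $p$ be a prime, and let $z_1,\dots,z_N\in\CC$ be not all zero. Then
  there is an index $a$ with $z_a\neq0$ such that $p$ is not invertible in
  the ring $R_a=\ZZ[z_1/z_a,\dots,z_N/z_a]\subset\CC$.
\end{lemma}
\begin{IEEEproof}
  Discard those $z_a$ that are zero. Let $L_m\subset\CC$ be the additive
  group generated by the monomials of degree $m$ in $z_1,\dots,z_N$.
  Suppose that $1/p\in R_a$ for every $a$. Clearing denominators gives an
  $m\geq1$ such that $z_a^m\in pL_m$ for every $a$. Each monomial of
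  degree $Nm$ has some $z_a^m$ as a factor, so $L_{Nm}=pL_{Nm}$. But
  $L_{Nm}$ is non-zero, finitely generated and torsion-free. It is
  therefore isomorphic to $\ZZ^d$ for some $d\geq1$, and
  $\ZZ^d\neq p\ZZ^d$.
\end{IEEEproof}

\section{Toeplitz matrices modulo a prime}\label{sec:toeplitz}
Index rows and columns by $0,\dots,n-1$. For $|s|<n$, let $T_s$ be the
matrix whose $(i,j)$ entry is $1$ if $j-i=s$, and $0$ otherwise. These
form the standard basis of the Toeplitz matrices. The next proposition
deals with all tensor powers at once, by the argument familiar from
Gauss's lemma on primitive polynomials.

\begin{proposition}\label{prop:toeplitz}
  Let $p$ be a prime, and let $M_s$, $|s|<n$, be $n\times n$ integer
  matrices with $M_s\equiv T_s\pmod p$. Then their complex span is
  strongly unextendible.
\end{proposition}
\begin{IEEEproof}
  Fix $k$, and index the coordinates of $(\CC^n)^{\otimes k}$ by tuples
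  $i,j\in\{0,\dots,n-1\}^k$. For a tuple $s=(s_1,\dots,s_k)$ with all
  $|s_l|<n$, write $M_s=M_{s_1}\otimes\dots\otimes M_{s_k}$. Modulo $p$,
  the $(i,j)$ entry of this matrix is again $1$ if $j-i=s$, and $0$
  otherwise.

  Let $x,y\in(\CC^n)^{\otimes k}$ be non-zero. Applied to the numbers
  $x_iy_j$, Lemma~\ref{lem:reduce} selects one of them, $x_ay_b\neq0$.
  Rescale $x$ and $y$ so that $x_a=y_b=1$. The ring $R$ given by the lemma
  then contains every $x_i=x_iy_b$ and every $y_j=x_ay_j$. Since $p$ is
  not invertible in $R$, it lies in a maximal ideal $\mathfrak m$, and
  $F=R/\mathfrak m$ is a field of characteristic $p$.

  Write $t^s=t_1^{s_1}\cdots t_k^{s_k}$. Reducing coefficients modulo
  $\mathfrak m$, we have
  \begin{equation}
    \sum_s(x^TM_s\,y)\,t^s
    =\Bigl(\sum_ix_i\,t^{-i}\Bigr)\Bigl(\sum_jy_j\,t^{j}\Bigr)
  \end{equation}
  in the ring $F[t_1^{\pm1},\dots,t_k^{\pm1}]$, which has no zero
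  divisors. Each factor on the right has a coefficient equal to $1$, so
  the product is non-zero. Thus some $x^TM_s\,y$ lies outside
  $\mathfrak m$, and in particular is a non-zero complex number.
\end{IEEEproof}

\section{Superactivation of the asymptotic zero-error capacity}
\label{sec:super}
We encode the bit in the two (unnormalised) states
$\ket{\omega_\pm}=\sum_{i=0}^3(\pm1)^i\ket{i}\ket{i}$, which are also the
code states of Duan's one-shot example~\cite{Duan}. For $4\times4$
matrices $A$ and $B$, put
\begin{equation}\label{eq:beta}
  \beta(A,B)=\bra{\omega_-}A\otimes B\ket{\omega_+}
  =\sum_{i,j}(-1)^iA_{ij}B_{ij}.
\end{equation}
As in Refs.~\cite{CHLMW,CCH}, maximally entangled inputs turn the
requirement on the joint channel into an orthogonality relation: we need
$\beta$ to vanish on $S(\chan_1)\times S(\chan_2)$.

\subsection{Two orthogonal, strongly unextendible subspaces}
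Take $n=4$. For $s=0,\pm2$, let $A_s=B_s=T_s$. For odd $s$, let
\begin{equation*}
  \setlength{\arraycolsep}{3.5pt}
  \begin{aligned}
    A_1&=\begin{pmatrix}
      0&1&0&0\\ 0&0&-1&0\\ 0&0&0&1\\ 0&0&0&0
    \end{pmatrix},&
    A_3&=\begin{pmatrix}
      0&0&0&3\\ 2&0&0&0\\ 0&2&0&0\\ 0&0&0&0
    \end{pmatrix},\\
    B_1&=\begin{pmatrix}
      0&1&0&0\\ 0&0&1&0\\ 0&0&0&-2\\ 0&0&0&0
    \end{pmatrix},&
    B_3&=\begin{pmatrix}
      0&0&0&-2\\ -3&0&0&0\\ 0&0&0&0\\ 0&0&3&0
    \end{pmatrix},
  \end{aligned}
\end{equation*}
and $A_{-s}=A_s^T$, $B_{-s}=B_s^T$. Define
\begin{equation}
  S_1=\vspan\{A_s\}_{|s|\leq3},\qquad S_2=\vspan\{B_s\}_{|s|\leq3}.
\end{equation}

\begin{lemma}\label{lem:example}
  The spaces $S_1$ and $S_2$ are strongly unextendible, and $\beta(A,B)=0$
  for all $A\in S_1$ and $B\in S_2$.
\end{lemma}
\begin{IEEEproof}
  By inspection, $A_s\equiv T_s\pmod2$ and $B_s\equiv T_s\pmod3$ for every
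  $s$. Proposition~\ref{prop:toeplitz} gives the first claim.

  Both $A_s$ and $B_s$ are supported on positions with
  $j-i\equiv s\pmod4$, so we need only compute $\beta(A_r,B_s)$ for
  $r\equiv s\pmod4$. If $r$ and $s$ are even, the supports meet only when
  $r=s$. In that case \eqref{eq:beta} is the sum of $(-1)^i$ over two or
  four consecutive values of $i$, which is zero.

  If $r,s\in\{1,-3\}$, the relevant entries are
  \begin{equation}\label{eq:table}
    \begin{array}{c|cccc}
      (i,j)  & (0,1) & (1,2) & (2,3) & (3,0)\\
      (-1)^i & +     & -     & +     & -    \\ \hline
      A_1    & 1     & -1    & 1     & 0    \\
      A_{-3} & 2     & 2     & 0     & 3    \\ \hline
      B_1    & 1     & 1     & -2    & 0    \\
      B_{-3} & -3    & 0     & 3     & -2
    \end{array}
  \end{equation}
  and all four pairings vanish:
  \begin{align*}
    \beta(A_1,B_1)&=1+1-2, & \beta(A_1,B_{-3})&=-3+3,\\
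    \beta(A_{-3},B_1)&=2-2, & \beta(A_{-3},B_{-3})&=-6+6.
  \end{align*}
  The remaining case $r,s\in\{-1,3\}$ is obtained by transposing both
  matrices. This only changes the sign of \eqref{eq:beta}, because $i$ and
  $j$ have opposite parity on the supports.
\end{IEEEproof}

\subsection{Construction of the channels}
It remains to find channels with these matrix spaces. That this is possible
for any self-adjoint space containing $I$ is known~\cite{Duan,SS}. We do
it directly, by the standard device of factorising a positive block matrix
(see e.g.\ Ref.~\cite{LPT}).

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
  We start with the parameters $(4,3,12)$. Consider the real symmetric
  $12\times12$ matrix
  \begin{equation}
    G=\begin{pmatrix}
      7I&A_1&A_2\\ A_{-1}&7I&A_3\\ A_{-2}&A_{-3}&7I
    \end{pmatrix}.
  \end{equation}
  Each row has at most two non-zero off-diagonal entries, each of modulus
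  at most $3$. So $G$ is strictly diagonally dominant, and hence
  positive-definite. Split the positive square root of $G/21$ into three
  $12\times4$ blocks:
  \begin{equation}
    (G/21)^{1/2}=\begin{pmatrix}K_1&K_2&K_3\end{pmatrix}.
  \end{equation}
  This matrix is invertible, so the $K_a$ are linearly independent. The
  product $K_a^\dagger K_b$ is the $(a,b)$ block of $G/21$. Therefore
  $\sum_aK_a^\dagger K_a=I$, and the $K_a$ are the Kraus operators of a
  channel $\chan_1$ with $S(\chan_1)=S_1$. The same construction with
  $B_s$ in place of $A_s$ gives $\chan_2$ with $S(\chan_2)=S_2$.

  By Lemmas~\ref{lem:criterion} and~\ref{lem:example},
  $C_0(\chan_1)=C_0(\chan_2)=0$. Lemma~\ref{lem:example} also gives
  $\bra{\omega_-}M\ket{\omega_+}=0$ for all $M\in S_1\otimes S_2$, so
  $\alpha(\chan_1\otimes\chan_2)\geq2$. This proves the first case.

  For the parameters $(16,124,1984)$, we pad the channel
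  $\chan_1^{\otimes2}$. Decompose $\CC^{1984}$ as the orthogonal sum of
  $\CC^{144}$ and $115$ copies of $\CC^{16}$, with isometric inclusions
  $J_0$ and $J_1,\dots,J_{115}$ respectively. The $9+115=124$ operators
  \begin{equation}
    \begin{aligned}
      &J_0(K_a\otimes K_b)/\sqrt2 &&\quad(1\leq a,b\leq3),\\
      &J_l/\sqrt{230} &&\quad(1\leq l\leq115)
    \end{aligned}
  \end{equation}
  from $\CC^{16}$ to $\CC^{1984}$ are linearly independent. They define a
  channel $\chan_1'$, since $\frac12+\frac{115}{230}=1$. The operators in
  the second line contribute only multiples of the identity to
  $S(\chan_1')$, so $S(\chan_1')=S_1^{\otimes2}$. In the same way we
  obtain $\chan_2'$ with $S(\chan_2')=S_2^{\otimes2}$.

  These two spaces are strongly unextendible, so both channels have zero
  capacity. After reordering the factors,
  $S(\chan_1'\otimes\chan_2')=(S_1\otimes S_2)^{\otimes2}$. The inputs
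  $\ket{\omega_+}^{\otimes2}$ and $\ket{\omega_-}^{\otimes2}$ therefore
  have orthogonal outputs.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
Superactivation of the asymptotic zero-error capacity imposes a condition
on every tensor power of each channel. We have seen that a congruence
modulo one prime secures all of these conditions for one channel, and that
what remains is a small orthogonality calculation.

The two primes have to be different. The proof of
Proposition~\ref{prop:toeplitz} is unchanged if each tensor factor uses
its own family of matrices, provided that the prime is common to all of
them. A common prime would therefore make $S_1\otimes S_2$ unextendible.
With two primes, the Chinese remainder theorem leads to the entries in
\eqref{eq:table}. Modulo~$2$, the two $A$ rows are chosen to equal the
Toeplitz rows $(1,1,1,0)$ and $(0,0,0,1)$. Modulo~$3$, they are chosen to
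span the $\beta$-orthogonal complement of the Toeplitz rows. Their own
complement, spanned by the $B$ rows, is then Toeplitz modulo~$3$.

A congruence says nothing about arbitrary small perturbations, and this
leaves a question that our method does not answer. Is every
seven-dimensional matrix space sufficiently close to $S_1$ or to $S_2$
still strongly unextendible?

\end{document}
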